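\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\EE}{\mathbb E}

\title{Disagreeing on Purpose:\\ How Many Errors Must Escape a Review Queue?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A review queue is useful only if the classifier's errors end up in it. We ask how well ensemble disagreement can achieve this when the true labels follow a rule from a known class and the distribution of cases is arbitrary. The answer is a single integer of the class, its star rank $\kappa$. On a stream of $T$ independent cases in which missed errors are reported, an ensemble built from deliberately reversed labels sends $O(T^{1-c})$ cases to review, for some $c>0$, and lets at most $\kappa$ errors escape. No method that reviews $o(T)$ cases can guarantee fewer. For linear classifiers in $\mathbb R^p$ the number is exactly $\lfloor p/2\rfloor$. For a ReLU network of any depth it is at most the number of parameters. Without feedback, disagreement captures almost all errors of every sufficiently accurate classifier, unless its error rate lies in one of $\kappa$ windows. That count is also optimal. Finally, for every countable class, the best decay of missed errors with sample size at a fixed budget is either exponential or arbitrarily slow. The universal Glivenko--Cantelli property decides which. These are statistical results, and we do not claim that the procedures are efficient.
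\end{abstract}

\section{Introduction}

A screening system labels a long stream of cases and passes a small share to people. Its operators care about the wrong labels that nobody checks. They would like to know how few of these there can be, and which score achieves that minimum.

Bernardino and Aparicio \cite{source} study the second question with the classifier's labels frozen. In their Gaussian model, scatter among $M$ members changes the conditional error probability by $O(1/M)$. They point out that this bound says nothing about arbitrary trained ensembles. It leaves open whether disagreement is a weak signal in general, or only when it comes from independent noise.

Selective classification offers an exact answer to the first question at one extreme. A rule can avoid \emph{all} unchecked errors while reviewing a vanishing share of cases if and only if the model class has finite star number \cite{hy,hanneke16,goel}. This condition already fails for linear classifiers in the plane.

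Our main result, Proposition~\ref{prop:main}, gives the exact answer in general. A vanishing review rate is compatible with $K$ escaped errors if and only if $K$ is at least the star rank of the class. The upper bound is attained by freezing one classifier and ranking cases by ensemble disagreement. The lower bound applies to every method, including those that retrain the classifier. Proposition~\ref{prop:static} shows that the same integer governs queues built without any feedback. Proposition~\ref{prop:dich} treats classes of infinite rank.

\section{Related work}

\subsection{Ensembles that are made to disagree}

Ordinary deep ensembles \cite{deep} obtain their diversity from training randomness, which need not reflect what the data leave undetermined \cite{young}. Training members against the current predictions is an older idea, due to Melville and Mooney \cite{decorate}. Chen et al.\ use it to detect errors, with guarantees under conditions on member accuracy and diversity \cite{chen}. Goldwasser et al.\ use forced disagreement to reject shifted test cases \cite{pq}. Our ensembles belong to this family.

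\subsection{Selective prediction with a mistake budget}

El-Yaniv and Wiener study the trade-off between risk and coverage and show that zero risk permits no distribution-free coverage guarantee for linear classifiers \cite{ew}. For a finite class $\F$, Sayedi, Zadimoghaddam and Blum obtain $K$ mistakes with at most $(K+1)|\F|^{1/(K+1)}$ abstentions \cite{szb}. Together with Sauer's lemma, this gives $d$ mistakes and $o(T)$ abstentions at VC dimension $d$, if the cases are known in advance. Zhang and Chaudhuri characterise the trade-off for fully adversarial sequences \cite{zc}. Jiang determines, up to constants, the minimax risk of each class at a fixed sample size and confidence threshold \cite{jiang}.

The closest work is that of Goel et al.\ \cite{goel} and Blanchard et al.\ \cite{blanchard}. With a known distribution and review rate $b$, the latter make at most $d\ln(1+2/b)/\ln(4/3)$ mistakes, even under adaptive injections. Our bound does not grow as $b\to0$, needs no knowledge of the distribution, and is exact for each class. In exchange, our procedure starts from a clean labelled sample. On an independent stream, that sample is simply charged to the review budget.

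\subsection{Sources of the tools}

Our score adapts Hanneke's idea of measuring uncertainty by the random tuples that a version space can still shatter \cite{activized}, which also underlies \cite{goel,blanchard}. We count tuples whose labels can be reversed by a rule close to the frozen classifier. Erd\H{o}s's box argument \cite{erdos} connects that count to the star rank. Using a few observed errors to enclose all the others follows the container idea of Kleitman and Winston \cite{kw}. Up to signs, the configuration defining star rank is a single-formula version of the ICT patterns that define dp-rank in model theory \cite{shelah}. Proposition~\ref{prop:dich} uses a theorem of van Handel \cite{vh} and the batch-size selection method of Bousquet et al.\ \cite{universal}.

\section{Materials and methods}

\subsection{Cases, labels and review queues}

Cases lie in a standard Borel space $\X$ and have distribution $P$. The model class $\F$ is a nonempty countable set of Borel maps $\X\to\{-1,+1\}$, such as a network architecture with rational weights. Its VC dimension is $d$. Write
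\[
\Delta(g,h)=P(g\ne h),\qquad B(h,\rho)=\{g\in\F:\Delta(g,h)<\rho\}.
\]
The true label rule $f$ belongs to $\F$ or, where stated, to its closure $\bar\F$ under $\Delta$.

A frozen classifier $h$ has error set $E=\{h\ne f\}$ and error rate $r=P(E)$. A queue with budget $b\in(0,1)$ is a review probability $Q:\X\to[0,1]$ with $\int Q\,dP\le b$. For $r>0$,
\[
\mathrm{ErrorCapture@}b=\frac1r\int_E Q\,dP .
\]
A score defines a queue by taking its highest values first and breaking ties at random. When $P$ is uniform on a finite pool, this is the outcome used in \cite{source}, up to rounding.

In a \emph{stream}, $T$ independent cases arrive from an unknown $P$. A possibly randomised rule either labels each case or sends it to review, and then learns the true label. An \emph{escape} is a wrong label on an unreviewed case. Let $L_T(b)$ be the minimax expected number of escapes. The supremum is over $P$ and $f\in\F$. The infimum is over rules that review at most $bT$ cases in expectation for every such pair.

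\subsection{Star rank}

A \emph{$(q,s)$-grid} consists of distinct cases $x_{ij}$, in $q$ rows of length $s$, and a base label for each case. It must have the following property. For every choice $t\in\{1,\dots,s\}^q$ of one case per row, some $g_t\in\F$ reverses the base labels at $x_{1t_1},\dots,x_{qt_q}$ and keeps them on the rest of the grid. The \emph{star rank} is
\[
\kappa=\sup\{q\ge0:\F\text{ has a $(q,s)$-grid for every }s\}.
\]
Deleting rows or columns from a grid leaves a grid. The star number of \cite{hy} is the largest length of a single row whose base labels are also realised in $\F$.

\subsection{An ensemble built from reversed labels}

Fix $h$ and $V\subseteq\F$. A tuple of cases is \emph{reversible in $V$} if a single $g\in V$ differs from $h$ at all its entries. Let $\mu_q(h,\rho)$ be the probability that $q$ independent cases are reversible in $B(h,\rho)$. In particular, $\mu_0=1$ when the ball is nonempty. We call a pair $(K,\rho)$, with $K\ge0$ an integer and $0<\rho\le1$, \emph{admissible for $\alpha$} if
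\begin{equation}
\mu_{K+1}(h,\rho)\le\alpha^{K+1}\qquad\text{for every classifier }h.
\label{eq:adm}
\end{equation}

A member of our ensemble is specified by $V$ and a tuple $z$. It \emph{dissents} at $x$, and outputs $-h(x)$, if $(z,x)$ is reversible in $V$. Otherwise it outputs $h(x)$. Thus it supposes that the classifier is wrong on $z$ and asks whether it could also be wrong on $x$. The score $\hat v(x)$ is the fraction of the $M$ members that dissent.

This is a ranking by disagreement in the usual sense. If $M+1$ copies of $h$ are added, the majority label is $h$ and the Jensen--Shannon divergence of the votes increases strictly with $\hat v$. Alternatively, let $h=\operatorname{sign}(a)$ and replace each member by the two logits $a(x)\pm\mathbf 1\{\text{dissent at }x\}$. The mean logit is still $a(x)$, and the logit variance is proportional to $\hat v(x)$.

\subsection{Two review procedures}

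\emph{The stream procedure} has parameters $K,\alpha,n,M$. It draws $n$ labelled cases, lets $V$ be the set of rules consistent with them, and freezes some $h\in V$. Member $m$ draws $K$ further unlabelled cases $z^m_1,\dots,z^m_K$. After escapes $e=(e_1,\dots,e_i)$, that member uses $V$ and the tuple $(e,z^m_1,\dots,z^m_{K-i})$. Call the resulting score $\hat v_e$. A case is reviewed when
\begin{equation}
\hat v_e(x)\ge\tfrac12\alpha^{K-i},
\label{eq:rule}
\end{equation}
and is otherwise labelled by $h$. After the set-up, the only feedback used is the report of an escape.

\emph{The static procedure} has parameters $K,\alpha,M$. It is given $h$ and $P$, for example an unlabelled pool, and sees no true labels. For $0\le j\le K$, let $V_j$ be the union of the balls $B(h,\rho)$ that satisfy $\mu_{j+1}(h,\rho)\le2\alpha^{j+1}$. Put $\Lambda=\sum_{j=0}^K\alpha^{-j}$. Each member independently picks a level $j$ with probability $\alpha^{-j}/\Lambda$, draws $z\sim P^j$, and uses $V_j$ and $z$. The queue is ranked by $\hat v$.

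\section{Results}

\subsection{How many errors must escape?}

Every single case may be reversible by some rule very close to $h$. A rule that tolerates no escapes must then review everything. The first proposition shows that longer tuples behave differently. All proofs are in the Appendix.

\begin{proposition}[Few tuples can be reversed]\label{prop:few}
The following hold for every $P$ and $h$.
(i) If $\F$ has no $(q,s)$-grid, where $q\ge1$ and $s\ge2$, then
\[
\mu_q(h,\rho)\le\big(qs^{q+1}\rho\big)^{1/s^q}.
\]
(ii) If $1\le d<\infty$ and $0<\rho\le1/2$, then $\mu_{2d}(h,\rho)\le(87\rho)^d$.
\end{proposition}

For $\kappa<\infty$, part (i) gives an admissible pair with $K=\kappa$ and a radius polynomial in $\alpha$. Part (ii) gives the pair $(2d-1,\alpha^2/87)$. Neither depends on $P$.

\begin{proposition}[Each escape uses up one reversed label]\label{prop:stream}
Let $d<\infty$, $f\in\F$ and $b,\delta\in(0,1)$. Put $\alpha=b/4$ and let $(K,\rho)$ be admissible for $\alpha$. Run the stream procedure with
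\[
n\ge\frac C\rho\Big(d\ln\frac2\rho+\ln\frac2\delta\Big),\qquad
M\ge\frac8{\alpha^{K+1}}\ln\frac{4(T+1)^{K+1}}\delta ,
\]
where $C$ is an absolute constant.
(i) On every sequence of cases labelled by $f$, at most $K$ errors escape.
(ii) On any sequence of $T$ cases independent of the set-up, with probability at least $1-\delta$ the review region has $P$-mass at most $b$ at all times.
\end{proposition}

The sequence need not come from $P$. It may mix ordinary cases with an arbitrary shifted regime. The escape bound covers both regimes, while the budget refers to the ordinary one. With $K=2d-1$, about $d\,b^{-2}$ labelled cases suffice, up to logarithms. With $K=\kappa$ we reach the optimum.

\begin{proposition}[The star rank is the exact number of escapes]\label{prop:main}
(i) If $\kappa<\infty$, there are $C,c>0$ depending only on $\F$ with the following property. For every $T$, some rule lets at most $\kappa$ errors escape and reviews at most $CT^{1-c}$ cases in expectation, for every $P$ and $f\in\F$. The set-up cases are included in this count.

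(ii) For every $\F$ and every $b\in(0,1)$,
\[
(1-b^{1/3})^2\,\kappa\ \le\ \liminf_{T\to\infty}L_T(b)\ \le\ \limsup_{T\to\infty}L_T(b)\ \le\ \kappa .
\]
Consequently, at most $K<\infty$ expected escapes and $o(T)$ expected reviews can be guaranteed, uniformly over $P$ and $f$, if and only if $K\ge\kappa$.
\end{proposition}

This is the main theorem. It identifies the minimax number of escapes up to a class-independent factor at each budget, and exactly as the budget vanishes. In that limit, no confidence score and no amount of retraining improves on disagreement around a frozen classifier.

\begin{proposition}[Star ranks of familiar classes]\label{prop:examples}
(i) We have $\kappa\le d$, and $\kappa$ is finite exactly when $d$ is finite. Also $\kappa=0$ exactly when the star number is finite.
(ii) Affine halfspaces in $\mathbb R^p$ have $\kappa=\lfloor p/2\rfloor$.
(iii) A fixed feed-forward architecture with $W$ parameters and piecewise polynomial activations has $\kappa\le W$.
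\end{proposition}

The known criterion for zero escapes is thus the case $K=0$ of Proposition~\ref{prop:main}. For linear classifiers in the plane, forbidding all escapes rules out a vanishing review rate. Allowing a single escape in the whole stream makes the review rate fall polynomially.

\subsection{What can disagreement capture without feedback?}

We now return to a queue that is ranked once. The frozen classifier is arbitrary. It need not belong to $\F$, and it may have been trained by any method on noisy labels.

\begin{proposition}[At most $\kappa$ blind spots]\label{prop:static}
(i) Let $\alpha=b/(32(K+1))$, and let $(K,\rho_*)$ be admissible for $\alpha$. Put $r_*=\min\{\rho_*/4,\ \alpha^{K+1}/(K+1)\}$. For every $f\in\bar\F$ there are $\varepsilon_1,\dots,\varepsilon_K\in[0,\infty]$, not depending on $h$, such that for every $h$ with $0<r\le r_*$ the static procedure satisfies
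\begin{equation}
\EE\,\mathrm{ErrorCapture@}b\ \ge\ 1-\frac2r\max\{\varepsilon_j:0\le j\le K,\ \varepsilon_j\le3r\}-2e^{-Mb/(48\Lambda)} .
\label{eq:static}
\end{equation}
Here $\varepsilon_0=0$. If $\kappa<\infty$, one can take $K=\kappa$, with $r_*$ depending only on $\F$ and $b$.

(ii) Fix integers $1\le q\le\kappa$ and $A\ge3$, and any rule that maps $(P,h)$ to a possibly random queue with budget $b$. There are $P$, $f\in\F$ and classifiers $h_1,\dots,h_q$ such that $h_i$ has error rate between $A^{-i}/q$ and $2A^{-i}/q$, and expected capture at most $qb+1/(A-1)$.
\end{proposition}

For any $\gamma\in(0,1)$, the middle term of Eq.~\eqref{eq:static} is at most $\gamma$ unless $r$ lies in a window $[\varepsilon_j/3,\,2\varepsilon_j/\gamma]$. It is zero for all sufficiently small $r$. The missed share then falls exponentially with ensemble size. Since $A$ is arbitrary, part (ii) shows that for $b<1/\kappa$ and small $\gamma$ no ranking can manage with fewer than $\kappa$ windows of bounded ratio.

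\subsection{When does review help at all?}

A class of infinite star rank has no uniform escape bound, but it may still behave well under each fixed distribution. The class $\F$ is \emph{universally Glivenko--Cantelli} if, for every $P$, empirical means converge almost surely to their expectations uniformly over $\F$. Every VC class has this property, as does every class on a countable domain.

A \emph{learner} maps $n$ independent labelled cases, without knowing $P$, to a rule that labels or reviews each case. The $P$-measures of its reviewed cases and of its escapes are its \emph{review mass} and \emph{escape mass}.

\begin{proposition}[Two possible outcomes]\label{prop:dich}
Fix $b\in(0,1)$. If $\F$ is universally Glivenko--Cantelli, the following hold.

(i) Some rule mapping $(P,h)$ to a queue with budget $b$ has capture $1$ whenever $f\in\bar\F$ and $0<r<r_0$, where $r_0>0$ depends on $P$, $f$ and $b$.

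(ii) Some learner has, for every $P$ and $f\in\bar\F$, review mass at most $b$ and escape mass exactly zero with probability at least $1-Ce^{-cn}$. The constants $C,c>0$ depend on $P$, $f$ and $b$.

If $\F$ is not universally Glivenko--Cantelli, there is a $P$ for which the following hold.

(iii) For every rule mapping $(P,h)$ to a queue with budget $b$, there are $f\in\bar\F$ and classifiers whose error rates are positive and tend to zero, with expected capture at most $b+o(1)$.

(iv) Let $R(n)\to0$. Take any learner whose expected review mass has upper limit below $1$ for every $f\in\bar\F$. For some $f\in\bar\F$, its expected escape mass is at least $R(n)$ infinitely often.
\end{proposition}

The best worst-case capture for accurate classifiers is therefore either $1$ or the value $b$ given by random order. The dividing line does not depend on the budget. Without review, optimal universal learning rates are exponential, $1/n$ or arbitrarily slow \cite{universal}. Parts (ii) and (iv) show that any positive budget removes the $1/n$ case.

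\section{Discussion}

These results are compatible with the $1/M$ bound of \cite{source}. In that model, members differ by noise that carries no information about the label, and averaging removes it. Here each member tests a hypothesis about where the classifier is wrong, and more members test more hypotheses. Take a frozen logit of constant magnitude. Mean-logit confidence then captures a share $b$ of the errors. For small $r$, the scatter of our ensemble, which has the same mean logit, captures a share of at least $1-2e^{-Mb/(48\Lambda)}$. The value of scatter therefore need not shrink with ensemble size.

The rank explains why the members need reversed labels. A class can hide a rare error anywhere along a long row of cases, so every case in the row looks doubtful. A member that has already placed hypothetical errors on random cases has used up some of this freedom. After $\kappa$ placements, very few cases remain doubtful. Each real escape replaces one hypothetical error, and there are only $\kappa$ to replace.

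\section{Conclusions and future work}

At a vanishing review rate, the number of errors that must escape is the star rank of the model class. Ensemble disagreement attains it with the labels frozen. Without feedback, the same integer counts the accuracy levels at which every ranking can fail.

The true labels are assumed to follow a rule in the class or its closure. If labels are random and $f$ is the Bayes rule, Proposition~\ref{prop:static} concerns departures from that rule, and it says nothing about irreducible errors. The stream procedure needs each escape to be reported correctly before the next case. Its ensemble size is exponential in $K$, and the exponent $c$ in Proposition~\ref{prop:main} can be very small. Each dissent test is a fitting problem over $\F$, which may be computationally hard.

Natural next questions are the optimal review exponent for a given class and the effect of noisy reports. Whether approximate versions of these ensembles help real detectors would need experiments, and none are reported here.

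\clearpage
\appendix
\section{Proofs}

Whenever we choose a rule from $\F$, we take the first suitable one in a fixed enumeration, so the choice is measurable. For the mean $\bar Y$ of $M$ independent variables in $[0,1]$, we use the Chernoff bounds
\begin{equation}
\Pr(\bar Y<a/2)\le e^{-Ma/8}\ \text{ if }\EE\bar Y\ge a,\qquad
\Pr(\bar Y>2a)\le e^{-Ma/3}\ \text{ if }\EE\bar Y\le a.
\label{eq:chernoff}
\end{equation}

\medskip\noindent
\textbf{Proposition~\ref{prop:few}.} (i) Put $\mu=\mu_q(h,\rho)$. Consider an array of independent cases with $q$ rows, the first $i$ of length $s$ and the others of length one. A transversal picks one entry from each row. Let $p_i$ be the probability that all transversals are reversible in $B(h,\rho)$, so $p_0=\mu$. Given the other rows, the entries of row $i$ meet this requirement independently, with a common probability $Y$. Jensen's inequality gives $p_i=\EE Y^s\ge(\EE Y)^s=p_{i-1}^s$. Hence $p_q\ge\mu^{s^q}$.

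In the full $q\times s$ array, choose for each reversible transversal a rule in $B(h,\rho)$ that reverses it. This rule depends only on the entries of that transversal. It therefore differs from $h$ at any given other entry with probability at most $\rho$. A union bound shows that some chosen rule does so with probability at most $s^q\cdot qs\rho$.

If $\mu^{s^q}>qs^{q+1}\rho$, there is thus an array in which every transversal is reversed by a rule that agrees with $h$ on all other entries. Its entries are distinct, because any two positions are separated by some transversal. It is a $(q,s)$-grid with base labels $h$, a contradiction.

(ii) Put $q=2d$ and draw $m=\lceil q/\rho\rceil$ independent cases. Fix $q$ positions. By the same independence argument, they are exactly the positions where some rule differs from $h$ with probability at least $\mu_q(1-\rho)^{m-q}\ge4^{-q}\mu_q$. Here we used $1-\rho\ge4^{-\rho}$ and $m-q\le q/\rho$. Sauer's lemma allows at most $(em/d)^d$ labellings of the sample. Since $\binom mq\ge(m/q)^q$,
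\[
\mu_q\le(4q/m)^{q}(em/d)^d=(32eq/m)^d\le(87\rho)^d.
\]

\medskip\noindent
\textbf{Proposition~\ref{prop:stream}.} (i) After $K$ escapes, every member uses the tuple $e$ of those escapes. If $x$ is another error of $h$, then $f\in V$ reverses $(e,x)$. All members dissent, so Eq.~\eqref{eq:rule} sends $x$ to review.

(ii) The bound for consistent learners \cite{behw} states that $O(\epsilon^{-1}(d\ln(2/\epsilon)+\ln(2/\delta)))$ labelled cases suffice for every consistent rule to have error below $\epsilon$, with probability at least $1-\delta/2$. With $\epsilon=\rho/2$ it gives $V\subseteq B(h,\rho)$. Condition on such a labelled sample and on the sequence of $T$ cases. The members remain independent.

For a tuple $e$ of length $i\le K+1$, put
\[
\ell(e)=P^{K+1-i}\{z:(e,z)\text{ is reversible in }V\}.
\]
Call $e$ \emph{light} if $\ell(e)\le\alpha^{K+1-i}$. The empty tuple is light by Eq.~\eqref{eq:adm}. For fixed $e$ with $i\le K$, a member dissents at $x$ with probability $\ell(e,x)$, and $\int\ell(e,x)\,dP(x)=\ell(e)$. By Eq.~\eqref{eq:chernoff}, each of the following statements fails with probability at most $\exp(-M\alpha^{K+1}/8)$.

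(a) If $(e,x)$ is not light, then $\hat v_e(x)\ge\alpha^{K-i}/2$.

(b) If $e$ is light, then $\int\hat v_e\,dP\le2\alpha^{K+1-i}$.

\noindent
The sequence has at most $(T+1)^{K+1}$ subsequences of length at most $K+1$. By the choice of $M$, with probability at least $1-\delta/2$, statement (a) holds for all subsequences $(e,x)$ and (b) holds for all subsequences $e$.

On this event, (a) shows that a case $x$ can escape only if $(e,x)$ is light. The tuple of escapes is therefore light at all times. By (b) and Markov's inequality, the review region has mass at most $2\alpha^{K+1-i}/(\alpha^{K-i}/2)=b$.

\medskip\noindent
\textbf{Proposition~\ref{prop:main}.} (i) Put $q=\kappa+1$ and choose $s\ge2$ such that there is no $(q,s)$-grid. A shattered set of size $qs$ would form one, so $d<qs$. For $T\ge2$, apply Proposition~\ref{prop:stream} with
\[
K=\kappa,\qquad b=\delta=T^{-c},\qquad \rho=\alpha^{qs^q}/(qs^{q+1}).
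\]
This pair is admissible by Proposition~\ref{prop:few}. The set-up size $n+\kappa M$ is at most a fixed polynomial in $1/b$ times $\ln T$. For small enough $c\in(0,1/2)$ it is $O(\sqrt T)$.

Take the set-up from the start of the stream and review all of it. If the stream is shorter than the set-up, review everything. Each later case is independent of the current review region, so it is reviewed with probability at most $b+\delta$. The expected number of reviews is $O(T^{1-c})$. This proves (i) and the upper bound in (ii).

(ii) For the lower bound, fix an integer $1\le q\le\kappa$. Put $\theta=b^{1/3}$, $\lambda=\ln(1/\theta)$ and $s=\lceil T/(\lambda q)\rceil$. Let $P$ be uniform on a $(q,s)$-grid, and let $f=g_t$ with $t$ uniform. Call the $q$ cases $x_{it_i}$ \emph{special}.

A given grid case is absent from the stream with probability $(1-1/(qs))^T\to\theta$. The expected number of special cases that appear is thus $q(1-\theta)+o(1)$. Fix $0<\theta'<\theta$, and let $G$ be the event that at least $\theta's$ cases of every row never appear. The absence indicators are negatively correlated, so Chebyshev's inequality gives $\Pr(G)\to1$.

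Call the first appearance of a case \emph{flagged} if the rule reviews it or predicts against its base label. Let $Z$ be the number of escapes. A flagged appearance is a review, an escape or the first appearance of a special case. The expected number of flags is therefore at most $bT+\EE Z+q$.

Condition on the rule's random seed and on an unlabelled sequence in $G$. Both are independent of $t$. At a first appearance, the rule's action is determined by the earlier labels. Given those labels, the special case of the current row has either been seen or is uniform among that row's unseen cases. The current case is thus special with probability at most $1/(\theta's)$. An unflagged first appearance of a special case is an escape, so
\[
\EE Z\ge q(1-\theta)-o(1)-q\Pr(G^c)-\frac{bT+\EE Z+q}{\theta's}.
\]
The $o(1)$ term does not depend on the rule. Let $T\to\infty$ and then $\theta'\uparrow\theta$. Using $\lambda\le(1-\theta)/\theta$ and $b=\theta^3$, we obtain
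\[
\liminf_{T\to\infty} L_T(b)\ge q\Big(1-\theta-\frac{b\lambda}\theta\Big)\ge q(1-\theta)^2 .
\]
Take the supremum over $q\le\kappa$. Rules with $o(T)$ reviews eventually meet every fixed budget, so letting $b\to0$ gives the final equivalence.

\medskip\noindent
\textbf{Proposition~\ref{prop:examples}.} (i) The first column of a $(q,2)$-grid is shattered, so $\kappa\le d$. A shattered set of size $qs$ is a $(q,s)$-grid, so $d=\infty$ implies $\kappa=\infty$. A star of size $s$ is a $(1,s)$-grid. Conversely, delete the last column of a $(q,s+1)$-grid. The rule that reversed that column realises the base labels on the remaining $(q,s)$-grid. For $q=1$ this is a star of size $s$.

(ii) Suppose $2q\le p$. Arrange the points $(u,u^2,\dots,u^p)$, for $u=1,\dots,qs$, in $q$ rows with positive base labels. The polynomial $\prod_{i\le q}(u-u_i)^2-1/2$ is an affine function of the point. On the grid it is negative exactly at $u_1,\dots,u_q$. Hence $\kappa\ge\lfloor p/2\rfloor$.

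For the converse, let $q\le\kappa$. As in (i), take a $(q,s)$-grid whose base labels are realised by an affine function $a_0$. Let $a_t$ realise the choice $t$. After small shifts, none of these functions vanishes on the grid. The map $x\mapsto(x,1)/a_0(x)$ sends the grid injectively into a $p$-dimensional affine subspace of $\mathbb R^{p+1}$. The ratio $a_t(x)/a_0(x)$ is a linear function of the image, and it is negative exactly at the chosen cases. So $qs$ points in dimension $p$ have at least $s^q$ subsets of size $q$ that are strictly separated from the rest by a hyperplane. This survives a small perturbation into general position. For fixed $p$ and $q$, a set of $N$ points in general position has $O(N^{\lfloor p/2\rfloor})$ such subsets \cite{cs}. Letting $s\to\infty$ gives $q\le\lfloor p/2\rfloor$.

(iii) At a fixed input, the label is determined by the signs of boundedly many polynomials of bounded degree in the parameters. By Warren's bound, in the form given in \cite{gj}, $O(N)$ such polynomials in $W$ variables have $O(N^W)$ sign patterns. A $(q,s)$-grid needs $s^q$ labellings of $N=qs$ cases. Letting $s\to\infty$ gives $q\le W$.

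\medskip\noindent
\textbf{Proposition~\ref{prop:static}.} (i) Let $v(x)$ be the probability that one member dissents at $x$. Each $V_j$ is an increasing union of balls, so the $(j+1)$-tuples reversible in it have measure at most $2\alpha^{j+1}$. Therefore
\begin{equation}
\int v\,dP\le\sum_{j=0}^K\frac{\alpha^{-j}}\Lambda\,2\alpha^{j+1}=\frac b{16\Lambda}.
\label{eq:mean}
\end{equation}

For $1\le j\le K+1$, define
\[
\varepsilon_j=\inf\{\rho>0:\mu_j(f,\rho)>\alpha^j\},\qquad\inf\emptyset=\infty.
\]
Admissibility gives $\varepsilon_{K+1}\ge\rho_*>3r$. Let $j\in\{0,\dots,K\}$ be the largest index with $\varepsilon_j\le r$. If $\varepsilon_{j+1}\le3r$, then $j+1\le K$ and the maximum in Eq.~\eqref{eq:static} exceeds $r$. The claim is then trivial.

Otherwise take any $\rho>\varepsilon_j$ with $\rho+2r<\varepsilon_{j+1}$. We have
\[
B(f,\rho)\subseteq B(h,\rho+r)\subseteq B(f,\rho+2r).
\]
On a tuple with no entry in $E$, reversing $h$ is the same as reversing $f$. Thus
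\[
\mu_{j+1}(h,\rho+r)\le\mu_{j+1}(f,\rho+2r)+(j+1)r\le2\alpha^{j+1},
\]
which shows that $B(f,\rho)\subseteq V_j$.

Let $G$ be the set of $j$-tuples that avoid $E$ and on which some rule in $B(f,\rho)$ reverses $f$. Then $P^j(G)\ge\alpha^j-jr\ge\alpha^j/2$. For $j=0$ this holds because $f\in\bar\F$. Choose such a rule $g_z$ for each $z\in G$, and put
\[
w(x)=\Pr\big(g_z(x)\ne f(x)\mid z\in G\big),\qquad z\sim P^j.
\]
Since $\int w\,dP\le\rho$, the set $\{w>1/2\}$ has mass at most $2\rho$.

If $x\in E$, $z\in G$ and $g_z(x)=f(x)$, then $g_z\in V_j$ reverses $h$ on $(z,x)$. So at every $x\in E$ with $w(x)\le1/2$, a member of level $j$ dissents with probability at least $\alpha^j/4$. This gives $v(x)\ge1/(4\Lambda)$. Letting $\rho\downarrow\varepsilon_j$,
\begin{equation}
P\{x\in E:v(x)<1/(4\Lambda)\}\le2\varepsilon_j .
\label{eq:low}
\end{equation}

Now fix $x$ with $v(x)\ge1/(4\Lambda)$. By Eqs.~\eqref{eq:chernoff} and~\eqref{eq:mean}, both $\hat v(x)\ge1/(8\Lambda)$ and $\int\hat v\,dP\le b/(8\Lambda)$ hold except with probability $2e^{-Mb/(48\Lambda)}$. When they hold, the cases scoring at least as high as $x$ have mass at most $b$, so $x$ is reviewed. Integrating over $E$ and using Eq.~\eqref{eq:low} proves the claim.

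(ii) Take a $(q,A^q)$-grid and keep the first $A^i$ cases of row $i$. Give each of them mass $A^{-i}/q$. Let $h_1$ follow the base labels. Given $h_i$, its expected review probability averages at most $qb$ over the kept part of row $i$. Choose a kept case $x_{it_i}$ where it is at most $qb$, and obtain $h_{i+1}$ by reversing $h_i$ there.

The rule $f=g_t$ agrees with $h_{q+1}$ on the support of $P$. The errors of $h_i$ are therefore the cases $x_{lt_l}$ with $l\ge i$. The first has mass $A^{-i}/q$, and the others together have at most $1/(A-1)$ times that mass. Both claims follow.

\medskip\noindent
\textbf{Proposition~\ref{prop:dich}.} For a countable class on a standard Borel space, Theorem 1.3 of \cite{vh} shows that the universal Glivenko--Cantelli property is equivalent to each of the following.

(A) For every $P$ and $\epsilon>0$, the class is a finite union of subclasses, each of which is unanimous outside a set of mass at most $\epsilon$.

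(B) There is no sequence $g_1,g_2,\dots$ in $\F$ for which $x\mapsto(g_i(x))_i$ maps $\X$ onto $\{-1,+1\}^{\mathbb N}$.

\smallskip
(i) Apply (A) with $\epsilon=b/2$. Let $V$ be a subclass nearest to $h$ under $\Delta$. Review the cases where some rule in $V$ differs from $h$, or nothing if that set exceeds the budget. Let $\gamma$ be the least positive distance from $f$ to a subclass, with $\gamma=1$ if there is none. Some subclass is at distance zero from $f$. If $r<\gamma/2$, then $V$ must be such a subclass, so $f$ is an almost-everywhere limit of rules in $V$. The proposed set then contains almost every error and has mass at most $b/2+r$. Take $r_0=\min\{\gamma,b\}/2$.

\smallskip
(ii) Put $\beta=b/12$. Call a rule \emph{sound} if its escape mass is zero, and \emph{good} if it is sound and has review mass at most $\beta$. We proceed in three steps.

\emph{A good candidate exists.} Take two independent infinite labelled samples $(x_i)$ and $(z_i)$. For an integer $m$ and a finite index set $J$, let $V(m,J)$ be the set of rules that agree with $f$ on $x_1,\dots,x_m$ and differ from it at $z_i$ for all $i\in J$. The corresponding candidate predicts where $V(m,J)$ is unanimous and reviews elsewhere. If $V(m,J)$ is empty, it reviews everything.

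Call a tuple \emph{persistent} if $f$ can be reversed on it within $B(f,\rho)$ for every $\rho>0$. Let $\nu_j$ be the measure of the persistent $j$-tuples, so $\nu_0=1$. Apply (A) with $\epsilon=\beta/8$, obtaining $N$ subclasses. All rules of a subclass that meets $B(f,\beta/8)$ agree with $f$ outside a common set of mass at most $\beta/4$. Hence $\nu_q\le N(\beta/4)^q\le(\beta/2)^q$ for large $q$. It follows that some $j$ has $\nu_j>0$ and $\nu_{j+1}\le\beta\nu_j/2$.

A positive-measure set of persistent $j$-tuples $z$ therefore satisfies $P\{x:(z,x)\text{ is persistent}\}<\beta$. Almost surely some block $J$ of the second sample is such a tuple. Condition on that sample and fix the block. By continuity of measure, there is $\rho>0$ with
\begin{equation}
P\{x:f\text{ can be reversed on }(z,x)\text{ within }B(f,\rho)\}<\beta .
\label{eq:link}
\end{equation}
Choose $g_l\in B(f,2^{-l})$ reversing $f$ on $z$. By Borel--Cantelli, $g_l\to f$ almost everywhere. Almost surely, each $V(m,J)$ then contains $g_l$ for all large $l$, so its candidate is sound.

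Next apply (A) with $\epsilon=\rho/2$. A subclass not contained in $B(f,\rho)$ is unanimously wrong on a set of mass at least $\rho/2$, which the first sample eventually hits. Thus $V(m,J)\subseteq B(f,\rho)$ for large $m$. By Eq.~\eqref{eq:link}, the candidate then has review mass below $\beta$.

\emph{A learner finds one.} Fix an enumeration of the pairs $(m,J)$. The learner $\mathcal A_t$ uses $t$ cases from each sample and $t$ independent validation cases. Among the candidates computable from these data, it returns the first that has no validation escapes and reviews at most a fraction $\beta$ of the validation cases. If there is none, it reviews everything.

Almost surely the candidate constructed above passes for all large $t$. Each of the finitely many earlier candidates that is not good fails for all large $t$. Hence $\Pr(\mathcal A_t\text{ is good})\to1$.

\emph{Voting makes failure exponentially rare.} Reserve half of the $n$ cases for validation. For each $t\le n/6$, run $\mathcal A_t$ on $\lfloor n/(6t)\rfloor$ disjoint batches of the other half. An output \emph{passes} if it has no escapes on the reserved half and reviews at most a fraction $2\beta$ of it. Select the least $t$ for which at least $7/8$ of the outputs pass. Predict a label where more than half of that $t$'s outputs predict it, and review elsewhere. If no $t$ qualifies, review everything.

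Choose $t_*$ with $\Pr(\mathcal A_{t_*}\text{ is good})\ge15/16$. Choose $\epsilon>0$ such that, for each $t\le t_*$, the escape mass of $\mathcal A_t$ lies in $(0,\epsilon]$ with probability at most $1/16$. There are at most $t_*n$ outputs with $t\le t_*$. By Hoeffding's inequality and a union bound, the following hold for these outputs except with probability $Ce^{-cn}$.

(a) At least $7/8$ of the outputs for $t_*$ are good.

(b) Every good output passes. Every output with escape mass above $\epsilon$ or review mass above $3\beta$ fails.

(c) For each $t\le t_*$, at most $1/8$ of the outputs have escape mass in $(0,\epsilon]$.

\noindent
The selected $t$ is then at most $t_*$, and at least $3/4$ of its outputs are sound with review mass at most $3\beta$. Every majority includes one of them, so the vote is sound. At almost every case that the vote reviews, at least $1/4$ of all outputs belong to this group and review the case. Markov's inequality bounds the review mass by $12\beta=b$.

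\smallskip
\emph{The distribution for (iii) and (iv).} Let $(g_i)$ violate (B), and let $(c_i)$ list the $\pm1$-valued dyadic step functions on $[0,1)$. A Borel surjection between standard Borel spaces has a universally measurable right inverse, by the Jankov--von Neumann theorem \cite[Theorem 18.1]{kechris}. After a change on a null set, we obtain a Borel map $\xi:[0,1)\to\X$ with $g_i(\xi(u))=c_i(u)$ for all $i$ and almost every $u$.

Let $P$ be the image of Lebesgue measure under $\xi$. The $c_i$ include the binary digits of $u$, coded as signs, so $u$ can be recovered measurably from $\xi(u)$. We may therefore identify $(\X,P)$ with $[0,1)$. Dyadic step functions are dense, so $\bar\F$ contains every measurable classifier.

\smallskip
(iii) Start with $h_1=+1$. Given $h_i$, choose a dyadic interval $I_i$ of length $2^{-i^2}$ on which its expected review probability averages at most $b$. Obtain $h_{i+1}$ by reversing $h_i$ on $I_i$. The $h_i$ converge almost everywhere to some $f$. The error set of $h_i$ differs from $I_i$ by measure at most $\sum_{l>i}2^{-l^2}=o(2^{-i^2})$. Its expected capture is therefore at most $b+o(1)$.

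\smallskip
(iv) Let $Z_n(f)$ and $U_n(f)$ be the expected escape and review masses. Start with $f_0=+1$, $n_0=0$ and $\epsilon_1=1/2$. At stage $i$, choose $n_i>n_{i-1}$ with $R(n_i)\le\epsilon_i/i$, and write
\[
\Phi_i(f)=Z_{n_i}(f)+\epsilon_iU_{n_i}(f).
\]
This is the expectation of a $[0,1]$-valued function of $n_i+1$ labelled cases. Hence $|\Phi_i(f)-\Phi_i(f')|\le(n_i+1)\Delta(f,f')$.

Split $[0,1)$ into $N$ equal cells and reverse $f_{i-1}$ on each independently with probability $\epsilon_i$. With probability at least $1-n_i/N$, a test case lies in a cell with no training case. Either predicted label is then wrong with conditional probability at least $\epsilon_i$. The mean of $\Phi_i$ is thus at least $\epsilon_i(1-n_i/N)$. As $N\to\infty$, the reversed mass is at most $2\epsilon_i$ with probability tending to one. So there is $f_i$ with
\[
\Delta(f_i,f_{i-1})\le2\epsilon_i,\qquad \Phi_i(f_i)\ge\epsilon_i(1-1/i).
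\]
Put $\epsilon_{i+1}=\epsilon_i/(i(n_i+1))\le\epsilon_i/2$. The $f_i$ converge to some $f$ with $\Delta(f,f_i)\le4\epsilon_{i+1}$. Therefore
\[
Z_{n_i}(f)\ge\epsilon_i\big(1-5/i-U_{n_i}(f)\big).
\]
Since $\limsup_nU_n(f)<1$, the right side is at least $\epsilon_i/i\ge R(n_i)$ for all large $i$.

\end{document}
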